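# Shannon Meets Hall: Capacity of Gaussian Channels under Multirate Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-invariant Gaussian channel, known at both ends and with bounded, integrable SNR, whose output is sampled by $M$ branches at arbitrary, possibly incommensurate, rates. We first determine the capacity of non-degenerate modulation and filter banks, under summability conditions on the filters and modulators. For any prescribed rates, we then find the supremum of the capacity over all square-integrable filters. It is given by water-filling over a Hall-type matching formula. Let $C_{\rm u}$ be the capacity of the best spectral set of measure $f_s$. We show that $M$ ideal filters adapted to the channel, sampled at total rate at most $f_s$, always achieve $\frac{M}{M+16}C_{\rm u}$, however fragmented that set is. The same bound holds in expectation for random rates drawn independently of the channel, and for such rates the order $1/M$ of the worst-case relative loss is sharp. If the branches share one rate, even the best one for the channel, the worst-case loss has order $M^{-1/2}$. For unequal rates chosen with knowledge of the channel, we prove a worst-case loss of at least $M^{-O(\log\log M)}$ and leave the exact order open.

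## I. Introduction

A receiver that samples below the Nyquist rate must decide which part of the spectrum to keep. Chen, Eldar and Goldsmith [1] computed the resulting capacity for three analog front ends and found the best bank of $M$ filters. In their theorems all branches share one sampling rate, and the modulation period is commensurate with the sampling period. Such a bank can perform poorly when many good frequencies alias onto each other.

We address two questions: (1) what is the capacity, and what are the best filters, when every branch has its own clock; (2) how many branches guarantee nearly the best possible data rate on every channel.

### A. Related Work

Theorems 2, 4 and 6 of [1] give the capacity under a single filter, a filter bank, and a modulation and filter bank. Theorem 5 of [1] shows that the best equal-rate bank keeps the $M$ strongest frequencies in each aliased set.

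The closest later work is [2]. Under a decay condition on the channel, it bounds the capacity of every right-invertible, time-preserving sampler of rate $f_s$ by $C_{\rm u}(f_s)$, the water-filling capacity of the best spectral set of measure $f_s$. Its filter bank attains this bound by devoting one branch to each interval of that set, so the number of branches can be arbitrarily large. It also gives a single-branch design that requires a modulator. For source coding, Kipnis *et al.* [3] showed that equal-rate banks approach the corresponding limit, with a number of branches that depends on the spectrum.

Asynchronous multirate sampling was proposed for sparse multiband signals in [4]. Capacity under asynchronous sampling of memoryless cyclostationary noise was studied in [5].

Several of our tools come from other areas. The trace per unit time and the associated Szegő limits are standard for almost periodic operators [6], [7]. Counting finitely supported solutions of linear equations over an amenable group appears in [8]. Second-moment estimates for random dilations go back to Alon and Peres [9]. Our successive selection of frequencies resembles hashing into a sequence of shrinking tables [10], and one of our lower bounds exploits the poor behavior of linear hashing on arithmetic progressions [11]. Another uses the arithmetic Kakeya sets of Green and Ruzsa [12], which were applied to linear hashing in [13].

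### B. Contribution

Throughout, the SNR is bounded and integrable, and the channel is known at both ends.

- **Modulation and filter banks with arbitrary clocks.** Theorem 1 extends the capacity formulas of [1] to unequal and incommensurate sampling and modulation periods. It assumes non-degeneracy and summability conditions on the front end.
- **Optimal multirate filter banks.** Theorem 2 extends [1, Theorem 5] to arbitrary rates. Its converse covers all square-integrable filters, with no invertibility assumption.
- **A branch count independent of the channel.** Theorem 3 shows that $M$ ideal filters, with total rate at most $f_s$ and no modulators, achieve $\frac{M}{M+16}C_{\rm u}(f_s)$. Thus $\lceil16/\varepsilon\rceil$ branches suffice for a relative loss $\varepsilon$ on every channel. Theorem 4 shows that equal-rate banks need $\Theta(\varepsilon^{-2})$ branches in the worst case, and that $\Theta(\varepsilon^{-1})$ is the exact order for random channel-independent rates.

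These bounds concern the number of branches. The filters depend on the channel and may be as intricate as its spectrum.

### C. Organization

Section II sets up the model. Sections III–V state and interpret the three groups of results, and Section VI concludes. The proofs are in the appendices. Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $H(\xi)$, $\gamma(\xi)$ | whitened channel response and SNR at frequency $\xi$ |
| $B_\lambda$ | the level set $\{\xi:\gamma(\xi)>\lambda\}$ |
| $f_i$, $T_i=1/f_i$ | sampling rate and sampling interval of branch $i$ |
| $\pi_i$ | reduction modulo $f_i$, with values in $[0,f_i)$ |
| $\lvert A\rvert$, $\#A$ | Lebesgue measure and cardinality |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$, $\lVert\cdot\rVert_2$ | operator, trace and Hilbert–Schmidt norms |

## II. Preliminaries: Capacity under Multirate Sampling

### A. Capacity Definition

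The received signal is $r=h*x+\eta$, where $\eta$ is stationary, circularly symmetric Gaussian noise with positive spectral density $\mathcal S_\eta$. We work in complex baseband, so the factor $\frac12$ of [1] is absent. All sets and functions are Borel.

Divide the channel response by $\sqrt{\mathcal S_\eta}$ and multiply the first filter of each branch by $\sqrt{\mathcal S_\eta}$. The noise then becomes white with unit density, and all hypotheses below refer to this whitened system. We assume that $\gamma=|H|^2$ is bounded, integrable and not almost everywhere zero.

Let $C_T$ be $1/T$ times the supremum of the mutual information between the input and the samples taken in $(0,T]$. The supremum is over inputs supported on $(0,T]$ with $\mathbb E\int|x|^2\le PT$, where $P>0$. As in [1], the capacity is $\lim_{T\to\infty}C_T$.

It is convenient to express water-filling through the number $n(\lambda)$ of modes per unit time whose gain exceeds $\lambda$. A *profile* is a bounded nonincreasing function $n:(0,\infty)\to[0,\infty)$ that vanishes for $\lambda>\sup\gamma$. For $n\not\equiv0$, define its *threshold* $\theta>0$ and its rate $W[n]$ by
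$$
\int_\theta^\infty \frac{n(\lambda)}{\lambda^2}\,d\lambda=P,\qquad W[n]=\int_\theta^\infty\frac{n(\lambda)}{\lambda}\,d\lambda ,
$$
and put $W[0]=0$. The water level is $1/\theta$. In this notation, the bound of [2] is
$$
C_{\rm u}(f_s)=W\big[\lambda\mapsto\min\{f_s,|B_\lambda|\}\big].
$$

### B. Sampling Mechanisms

**1) Modulation and filter banks.** Branch $i$ applies a filter $P_i$, multiplies by
$$q_i(t)=\sum_kc_{i,k}e^{j2\pi kg_it},$$
applies a filter $S_i$, and samples at the times $nT_i$, $n\in\mathbb Z$. No relation among the $f_i$ and $g_i$ is assumed. The cosets of $f_i\mathbb Z$ are the *aliased sets* of branch $i$.

**2) Filter banks.** Here $P_i=q_i=1$, $g_i=0$ and $S_i\in L^2$. The last condition says that the sampled noise has finite variance.

**3) Alias-free banks.** These are filter banks with $S_i=\mathbf 1_{A_i}$, where the sets $A_i$ are bounded and disjoint, and $A_i$ contains exactly one point of each aliased set of branch $i$.

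## III. Modulation and Filter Banks with Arbitrary Clocks

### A. Main Results

Let $\Gamma\subset\mathbb R$ be the countable group generated by all the $f_i$ and $g_i$. For a coset $\Omega$ of $\Gamma$, define a matrix $F_\Omega$ acting on $\ell^2(\Omega)$. It has one row for each branch $i$ and each aliased set $a\subset\Omega$ of that branch:
$$
(F_\Omega z)_{i,a}=\sum_{\xi\in a}S_i(\xi)\sum_kc_{i,k}P_i(\xi-kg_i)\,z(\xi-kg_i).
$$
Let $\Pi_\Omega$ be the orthogonal projector onto $(\ker F_\Omega)^\perp$. The channel $H$ acts diagonally on $\ell^2(\Omega)$. For a family $K=(K_\Omega)$ of operators on these spaces, set
$$
\tau(K)=\int_{\mathbb R}\langle K_{\xi+\Gamma}\,\delta_\xi,\delta_\xi\rangle\,d\xi ,
$$
where $\delta_\xi$ is the unit vector at $\xi$.

**Theorem 1.** *Suppose that, for each $i$, the filter $P_i$ is bounded and*
$$
\sum_k|c_{i,k}|<\infty,\qquad \sum_{l\in\mathbb Z}\ \sup_{[l,l+1)}|S_i|^2<\infty .
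$$
*Suppose also that $F_{\xi+\Gamma}$ has dense range for almost every $\xi$, as is the case when it is right-invertible. Then the capacity exists and equals $W[n]$, where*
$$
n(\lambda)=\tau\big(\mathbf 1_{(\lambda,\infty)}(H^*\Pi H)\big).
$$

*Proof.* See Appendix A. ∎

### B. Interpretation

Each coset $\Omega$ carries a MIMO channel, possibly with infinitely many outputs, and $\Pi_\Omega$ describes what its receiver sees after noise whitening. If the clocks are commensurate, then $\Gamma=f_0\mathbb Z$ for some $f_0>0$. The matrix $F_\Omega$ then has finitely many rows, $\Pi=F^*(FF^*)^{-1}F$, and $\tau$ integrates the ordinary trace over $[0,f_0)$. This recovers the formulas of [1].

For an alias-free bank, the rows of $F_\Omega$ read distinct coordinates, so $\Pi$ is multiplication by the indicator of $\bigcup_iA_i$. The capacity is therefore
$$
W\Big[\lambda\mapsto\Big|B_\lambda\cap\bigcup\nolimits_iA_i\Big|\Big].\tag{1}
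$$

## IV. Optimal Multirate Filter Banks

### A. Main Results

Fix rates $\mathbf f=(f_1,\dots,f_M)$. For a set $A$ of finite measure, define its *resolvable bandwidth*
$$
\rho_{\mathbf f}(A)=\inf_{E\subset A}\Big\{|A\setminus E|+\sum_{i=1}^M|\pi_i(E)|\Big\}.\tag{2}
$$

**Theorem 2.** *For arbitrary positive rates $\mathbf f$, let*
$$
C^*(\mathbf f)=W\big[\lambda\mapsto\rho_{\mathbf f}(B_\lambda)\big].
$$
*Every filter bank with these rates and with $S_i\in L^2$ satisfies $\limsup_{T\to\infty} C_T\le C^*(\mathbf f)$. The supremum of the capacities of alias-free banks with these rates equals $C^*(\mathbf f)$.*

*Proof.* See Appendix B. ∎

### B. Discussion and Example

Branch $i$ supplies at most $|\pi_i(E)|$ equations per unit time about signals with spectrum in $E$. Formula (2) finds the worst such bottleneck, as in the deficiency form of Hall's marriage theorem.

We drop the subscript $\mathbf f$ when it is clear. Directly from (2), for $A'\subset A$,
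$$
0\le\rho(A)-\rho(A')\le|A\setminus A'|,\qquad \rho(A)\le\min\Big\{|A|,\sum_i|\pi_i(A)|\Big\}.\tag{3}
$$
In particular, $C^*(\mathbf f)\le C_{\rm u}(f_s)$ whenever $\sum_if_i\le f_s$.

If the sets $A_i\subset A$ are disjoint and $\pi_i$ is injective on $A_i$, then $|A_i\cap E|\le|\pi_i(E)|$ for every $E$. Hence
$$
\sum_i|A_i|\le\rho(A).\tag{4}
$$

Write $N_{A,f}(\xi)=\#\big(A\cap(\xi+f\mathbb Z)\big)$. For $m$ branches of equal rate $f$,
$$
\rho(A)=\int_0^f\min\{N_{A,f}(\xi),m\}\,d\xi.\tag{5}
$$
For the upper bound, take $E=\{\xi\in A:N_{A,f}(\xi)>m\}$ in (2). For the lower bound, apply (4) with $A_i$ consisting of the $i$th smallest point of $A$ in each aliased set that has one. Thus Theorem 2 reduces to the formula of [1, Theorem 5] when the rates are equal.

**Example 1.** Let $\gamma$ be the indicator of $B=[0,1)\cup[3,4)\cup[6,7)$, and let the total rate be $3$. One branch gives $\rho(B)=1$, and two branches of rate $3/2$ give $\rho(B)=2$. The rates $(2,1)$ give $\rho(B)=3$, since the first two bands do not alias modulo $2$.

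## V. The Number of Branches

### A. Main Results

Draw the rates successively, without reference to the channel:
$$
R_0=f_s,\qquad f_i\sim{\rm Uniform}\Big(0,\frac{4R_{i-1}}{M-i+16}\Big),\qquad R_i=R_{i-1}-f_i\quad(1\le i\le M).\tag{6}
$$
Here $R_i$ is the unused budget, so $\sum_if_i\le f_s$ always.

**Theorem 3.** *For every $M\ge1$, $f_s>0$ and $P>0$, and every channel with nonzero, bounded and integrable SNR, the rates (6) satisfy*
$$
\mathbb E\,C^*(\mathbf f)>\frac{M}{M+16}\,C_{\rm u}(f_s).
$$
*Consequently, some alias-free bank with $M$ branches and total rate at most $f_s$ has capacity at least $\frac{M}{M+16}C_{\rm u}(f_s)$.*

*Proof.* See Appendix C. ∎

To compare architectures, let $\mathcal R_M$ be the set of rate vectors with at most $M$ entries and sum at most $f_s$. Let $\ell=1-C^*(\mathbf f)/C_{\rm u}(f_s)$ be the relative loss, and define
$$
L_M^{\rm eq}=\sup_{H,P}\ \inf_{(f,\dots,f)\in\mathcal R_M}\ell,\qquad
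L_M^{\rm rand}=\inf_{\mu}\ \sup_{H,P}\ \mathbb E_{\mathbf f\sim\mu}\,\ell,\qquad
L_M^{\rm opt}=\sup_{H,P}\ \inf_{\mathbf f\in\mathcal R_M}\ell .
$$
The suprema run over the channels and powers of Section II, and $\mu$ runs over probability laws on $\mathcal R_M$. In all three cases the filters are adapted to the channel.

**Theorem 4.** *For all $M\ge1$,*
$$
\text{(a)}\quad\frac1{10\sqrt M}\le L_M^{\rm eq}\le\sqrt{\frac3M}+\frac2M,\qquad\qquad
\text{(b)}\quad\frac1{32M}\le L_M^{\rm rand}\le\frac{16}{M+16}.
$$
*There is an absolute constant $c$ such that, for all $M\ge3$,*
$$
\text{(c)}\quad M^{-c\log\log M}\le L_M^{\rm opt}\le\frac{16}{M+16}.
$$

*Proof.* See Appendix D. ∎

### B. Approximate Analysis

The following heuristic explains the two exponents. It is not used in the proofs.

Take $f_s=1$, and suppose that good spectrum of measure $b$ is still unassigned. At a random rate $f$, an aliased set contains about $b/f$ good frequencies, with variance of at most the same order. A fraction $O(f/b)$ of the aliased sets is therefore empty, and the branch wastes rate $O(f^2/b)$. With $f$ of order $\sqrt b/M$, the budget is spent after about $M$ branches, each wasting $O(M^{-2})$.

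With a common rate, all branches have the same aliased sets. Their occupancy can fluctuate by $\sqrt M$ around $M$, and the surplus in one set cannot fill the deficit in another.

### C. Discussion

Some freedom in the clocks is necessary. For any finite list of rates and any $\delta>0$, consider the frequencies lying within $\delta f$ of $f\mathbb Z$ for every listed $f$. By Dirichlet's approximation theorem, they form a set of infinite measure. A subset $B$ of measure $f_s$ has $\rho(B)\le2\delta f_s$ for every bank in $\mathcal R_M$ that uses only listed rates. For $\gamma=\mathbf 1_B$ and large $P$, such a bank loses almost all of $C_{\rm u}$. In particular, the rates $f_s/m$, $m\le M$, used in [1] guarantee no positive fraction of $C_{\rm u}$.

## VI. Conclusions and Future Work

For arbitrary clocks, the best capacity of a filter bank is governed by a matching problem between frequencies and aliased sets. With ideal filters, the number of branches needed to approach $C_{\rm u}$ can be bounded in terms of the accuracy alone. Unequal rates reduce its worst-case value from order $\varepsilon^{-2}$ to $O(\varepsilon^{-1})$.

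We have not determined the order of $L_M^{\rm opt}$. Remark 1 in Appendix D shows that decay faster than every power of $M$ would imply the Kakeya conjecture for upper Minkowski dimension. The effect of limiting the complexity of the filters is also open.

## Appendix A. Proof of Theorem 1

We reduce the problem to counting eigenvalues, compute the limit with a continuous substitute for noise whitening, and then remove the substitute. Lemmas 1–3 are proved in Appendix E.

### A. Reduction to Eigenvalue Counts

We identify signals with their Fourier transforms. Thus $H$ is multiplication in frequency, while $\chi$ denotes multiplication by $\mathbf 1_{(0,T]}$ in time.

Each sample has the form $\langle r,\varphi_{i,n}\rangle$ with $\varphi_{i,n}\in L^2$. Let $\Pi_T$ project onto the span of those $\varphi_{i,n}$ with $nT_i\in(0,T]$. Its rank is at most $T\sum_if_i+M$. The samples are equivalent to $\Pi_Tr$, in which the noise is white. The capacity formula for parallel Gaussian channels [14, Theorem 7.5.1] gives
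$$
C_T=W[n_T],\qquad n_T(\lambda)=\tfrac1T\,\#\{\text{eigenvalues of }K_T\text{ above }\lambda\},\qquad K_T=\chi H^*\Pi_TH\chi.\tag{7}
$$
This reduction also applies to every filter bank with $S_i\in L^2$.

**Lemma 1.** *Let $n$ and $n'$ be profiles, and let $(n_k)$ be uniformly bounded profiles.*

*(a) If $n\le n'$ and $\theta$ is the threshold of $n'$, then $\int_\theta^\infty n(\lambda)\lambda^{-1}d\lambda\le W[n]\le W[n']$.*

*(b) If $\limsup n_k\le n$ a.e., then $\limsup W[n_k]\le W[n]$. If $\liminf n_k\ge n$ a.e., then $\liminf W[n_k]\ge W[n]$.*

Let $\mathcal A$ be the $*$-algebra of operators of the form
$$(KX)(\xi)=\sum_{d\in\Gamma}k_d(\xi)X(\xi+d),$$
with finitely many nonzero coefficients $k_d$, each bounded and square-integrable. The same formula defines $K_\Omega$ on $\ell^2(\Omega)$, compatibly with products and adjoints. Note that $H\in\mathcal A$.

**Lemma 2.** *Let $K_1,\dots,K_p\in\mathcal A$ with $p\ge2$, and let each $\chi_l$ be either $\chi$ or the identity. Then*
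$$
T^{-1}\operatorname{tr}(\chi K_1\chi_1K_2\cdots\chi_{p-1}K_p\chi)\longrightarrow\tau(K_1\cdots K_p).
$$

We also use the *method of moments*. Let positive trace-class operators $Y_T$ and a positive family $Y$ be uniformly bounded, and suppose that $T^{-1}\operatorname{tr}Y_T^p\to\tau(Y^p)<\infty$ for all $p\ge1$. By the Weierstrass theorem, the measures that place mass $\lambda_k/T$ at each eigenvalue $\lambda_k$ of $Y_T$ converge weakly. Hence the number of eigenvalues above $\lambda$, divided by $T$, tends to $\tau(\mathbf 1_{(\lambda,\infty)}(Y))$ for all but countably many $\lambda>0$.

### B. Convergence for Continuous Functions of the Sampler

Define $J$ by $(JX)_{i,n}=\sqrt{T_i}\,\langle X,\varphi_{i,n}\rangle$. By Parseval's identity, the part of $\|JX\|^2$ coming from branch $i$ is
$$
\int_0^{f_i}\Big|\sum_{\xi\in u+f_i\mathbb Z}S_i(\xi)\sum_kc_{i,k}(P_iX)(\xi-kg_i)\Big|^2du.\tag{8}
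$$
By Cauchy–Schwarz, the $i$th block of $J$ has squared norm at most
$$
(1+T_i)\Big(\sum_l\sup_{[l,l+1)}|S_i|^2\Big)\Big(\sum_k|c_{i,k}|\Big)^2\sup|P_i|^2.\tag{9}
$$
The same bound holds for the $i$th block of every $F_\Omega$.

Let $\chi'$ retain the samples taken in $(0,T]$. Put $\Phi_T=J^*\chi'J$ and $\Phi_\Omega=F_\Omega^*F_\Omega$. Then $\Pi_T=\mathbf 1_{(0,\infty)}(\Phi_T)$ and $\Pi_\Omega=\mathbf 1_{(0,\infty)}(\Phi_\Omega)$.

We claim that, for every continuous real function $w$ with $w(0)=0$, every bounded frequency multiplier $G\in L^2$, and every $p\ge1$,
$$
T^{-1}\operatorname{tr}\big(\chi G^*w(\Phi_T)G\chi\big)^p\longrightarrow\tau\big((G^*w(\Phi)G)^p\big).\tag{10}
$$

For a bounded operator or a bounded family $Y$, respectively,
$$
|T^{-1}\operatorname{tr}(\chi G^*YG\chi)|\le\|Y\|\int|G|^2,\qquad |\tau(G^*YG)|\le\sup_\Omega\|Y_\Omega\|\int|G|^2.
$$
By telescoping, both sides of (10) are therefore stable under small operator-norm changes of $w(\Phi_T)$ and $w(\Phi)$, uniformly in $T$. We may thus take $w$ to be a polynomial without constant term. By (9), we may also take each $S_i$ to have bounded support and only finitely many $c_{i,k}$ to be nonzero.

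Expanding (8) now shows that $J^*J$ belongs to $\mathcal A$ and induces the family $\Phi$. Moreover, the output of branch $i$ is a finite sum of complex exponentials in $t$ multiplied by convolutions of $r$ with $L^2$ functions. Thus $|\varphi_{i,n}(t)|\le\psi(t-nT_i)$ for some $\psi\in L^2$. By dominated convergence,
$$
\begin{aligned}
\|\chi'J-J\chi\|_2^2&=\sum_{i,n}T_i\int|\varphi_{i,n}(t)|^2\,\big|\mathbf 1_{(0,T]}(nT_i)-\mathbf 1_{(0,T]}(t)\big|\,dt\\
&\le2\sum_i\int\psi(u)^2\big(\min\{|u|,T\}+T_i\big)\,du=o(T).
\end{aligned}
$$
Since $\|\chi'J\|_2^2=O(T)$, it follows that $\|\Phi_T-\chi J^*J\chi\|_1=o(T)$. We may therefore replace $\Phi_T$ by $\chi J^*J\chi$ in (10), and Lemma 2 proves the claim.

### C. Passing to the Projector

We first show that $\tau(\Pi)=\sum_if_i$. Let $U_\Omega$ be the partial isometry in the polar decomposition of $F_\Omega$. It is the strong limit of $F_\Omega(\Phi_\Omega+\epsilon)^{-1/2}$ as $\epsilon\downarrow0$, so its entries are measurable. We have $U^*U=\Pi$, and $UU^*=I$ almost everywhere by the dense-range assumption.

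Label each row by its branch $i$ and its representative $u\in[0,f_i)$. Substituting $u=\xi+d$ for each $d\in\Gamma$ gives
$$
\tau(\Pi)=\int_{\mathbb R}\sum_i\sum_{u\in(\xi+\Gamma)\cap[0,f_i)}|U_{(i,u),\xi}|^2\,d\xi
=\sum_i\int_0^{f_i}\sum_{\xi\in u+\Gamma}|U_{(i,u),\xi}|^2\,du=\sum_if_i .
$$

Now let $w_\epsilon(x)=\min\{x/\epsilon,1\}$, so that $0\le w_\epsilon(\Phi_T)\le\Pi_T$. Apply (10) with $p=1$ and $G=\mathbf 1_{[-k,k]}$, and let $k\to\infty$. Since $\|G\chi\|\le1$, we obtain
$$\liminf_T T^{-1}\operatorname{tr}w_\epsilon(\Phi_T)\ge\tau(w_\epsilon(\Phi)).$$
The rank bound on $\Pi_T$ then yields
$$
\limsup_TT^{-1}\|\Pi_T-w_\epsilon(\Phi_T)\|_1\le\sum_if_i-\tau(w_\epsilon(\Phi)).
$$
As $\epsilon\downarrow0$, the operator $w_\epsilon(\Phi_\Omega)$ increases strongly to $\Pi_\Omega$, so the right side tends to zero.

Finally, take $G=H$ and $w=w_\epsilon$ in (10), and let $\epsilon\downarrow0$. The integrand on the right is dominated by a constant times $\gamma$. Hence $T^{-1}\operatorname{tr}K_T^p\to\tau((H^*\Pi H)^p)$ for all $p\ge1$. The method of moments, (7) and Lemma 1(b) complete the proof. ∎

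## Appendix B. Proof of Theorem 2

With incommensurate rates, chains of aliasing can be infinite. The next lemma cuts them at a small cost in measure. On the resulting finite pieces, we use dimension counting for the converse and matchings for achievability.

**Lemma 3.** *Let $|A|<\infty$ and $\epsilon>0$. There are finitely many finite sets $D_k\subset\Gamma$ and Borel sets $X_k$ with the following properties. The "clusters" $\xi+D_k$, $\xi\in X_k$, are pairwise disjoint. Their union is a bounded set $A'\subset A$ with $|A\setminus A'|<\epsilon$. Every aliased set of every branch meets at most one cluster.*

For a function $v$ of clusters, write $\int v(\mathsf C)\,d\mathsf C=\sum_k\int_{X_k}v(\xi+D_k)\,d\xi$. For $E\subset A'$,
$$
|E|=\int\#(E\cap \mathsf C)\,d\mathsf C,\qquad |\pi_i(E)|=\int\#\pi_i(E\cap \mathsf C)\,d\mathsf C.\tag{11}
$$
The first identity is translation invariance. For the second, apply the first to the set consisting of the smallest point of $E$ in each aliased set of branch $i$.

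### A. Converse

Fix a filter bank, a level $\lambda>0$, a set $E\subset B_\lambda$ and $\epsilon>0$. Apply Lemma 3 to $E$, and call the resulting set $E'$. On a cluster $\mathsf C$, consider the vectors $z\in\mathbb C^{\mathsf C}$ satisfying
$$
\sum_{\xi\in a\cap \mathsf C}S_i(\xi)z(\xi)=0\quad\text{for every branch $i$ and each of its aliased sets $a$.}
$$
They form a space of dimension at least $\#\mathsf C-\sum_i\#\pi_i(\mathsf C)$.

Let $Q$ act on each cluster as the orthogonal projector onto this space, and as zero outside $E'$. The projector onto the kernel of a finite matrix is a Borel function of its entries. Thus $Q$ is an orthogonal projector in $\mathcal A$, and (11) gives
$$
\tau(Q)\ge|E|-\epsilon-\sum_i|\pi_i(E)|.\tag{12}
$$

If $X$ lies in the range of $Q$, then the $f_i$-periodization of the integrable function $S_iX$ vanishes, because each aliased set meets at most one cluster. All samples of $X$ are therefore zero, and so $\Pi_T\le I-Q$.

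The operator $Q'=\mathbf 1_{B_\lambda}-Q$ is also a projector in $\mathcal A$. Since $\gamma\le\lambda$ outside $B_\lambda$,
$$
K_T\le\chi H^*Q'H\chi+\lambda I.\tag{13}
$$
Both $Q'$ and $H^*Q'H$ are block diagonal with finite blocks. On each block, the rank of the latter is at most that of the former. Hence $\tau(\mathbf 1_{(0,\infty)}(H^*Q'H))\le\tau(Q')$.

Apply Lemma 2 and the method of moments to $\chi H^*Q'H\chi$. By (12), (13) and the min–max principle, every $\lambda'>\lambda$ satisfies
$$
\limsup_Tn_T(\lambda')\le\tau(Q')\le|B_\lambda\setminus E|+\sum_i|\pi_i(E)|+\epsilon .
$$
Take the infimum over $E$ and $\epsilon$, and let $\lambda\uparrow\lambda'$. This gives $\limsup_Tn_T(\lambda')\le\rho(B_{\lambda'})$ at every continuity point of the monotone function $\lambda\mapsto\rho(B_\lambda)$. Lemma 1(b) yields the converse.

### B. Achievability

We use the following standard facts [15]. In a finite bipartite graph, the sets of left vertices that can be matched to distinct neighbors form a matroid. By the König–Ore formula, the rank of a set $Z$ of left vertices is
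$$\min_{E\subset Z}\{\#(Z\setminus E)+\#(\text{neighbors of }E)\}.$$
For any ordering of the left vertices, the greedy algorithm returns a matchable set that contains a basis of every initial segment.

Fix $\epsilon>0$ and apply Lemma 3 to $A=B_\epsilon$. On each cluster, join every frequency $\xi$ to the $M$ right vertices $(i,\pi_i(\xi))$. Run the greedy algorithm in order of decreasing $\gamma$, breaking ties by position, and fix a matching of the selected frequencies. The graph depends only on the shape $D_k$, and there are finitely many orderings. These choices can therefore be made measurably.

Let $A_i$ be the set of frequencies matched to branch $i$. The $A_i$ are disjoint, and $\pi_i$ is injective on $A_i$.

For $\lambda\ge\epsilon$, the set $\mathsf C\cap B_\lambda$ is an initial segment of each cluster $\mathsf C$. Choose a minimizer in its rank formula by a fixed rule, and let $E_\lambda$ be the union of these minimizers. By (11) and (3),
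$$
\Big|B_\lambda\cap\bigcup_iA_i\Big|=|(A'\cap B_\lambda)\setminus E_\lambda|+\sum_i|\pi_i(E_\lambda)|\ge\rho(A'\cap B_\lambda)\ge\rho(B_\lambda)-\epsilon .
$$

Complete each $A_i$ by adding its missing residues in a distant interval of length $f_i$, using disjoint intervals for different branches. The result is an alias-free bank whose profile in (1) is at least $\rho(B_\lambda)-\epsilon$ for $\lambda\ge\epsilon$. Let $\epsilon\downarrow0$ and apply Lemma 1(b). ∎

## Appendix C. Proof of Theorem 3

By rescaling time, we take $f_s=1$ in this appendix and the next.

### A. From Bandwidth to Capacity

**Lemma 4.** *Suppose that a random vector $\mathbf f\in\mathcal R_M$ satisfies $\mathbb E\rho_{\mathbf f}(A)\ge(1-\varepsilon)|A|$ for every $A$ with $|A|\le1$. Then $\mathbb EC^*(\mathbf f)\ge(1-\varepsilon)C_{\rm u}(1)$.*

*Proof.* We first check measurability. For $|E|<\infty$, the quantity $|\pi_i(E)|$ is continuous in $f_i$. This is clear for finite unions of bounded intervals, and follows in general from $\big||\pi_i(E)|-|\pi_i(E')|\big|\le|E\triangle E'|$. Thus $\rho_{\mathbf f}(B_\lambda)$ is upper semicontinuous in $\mathbf f$. By (3) it is right-continuous in $\lambda$, so it is jointly measurable.

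Monotonicity of $\rho$ gives $\mathbb E\rho(B_\lambda)\ge(1-\varepsilon)\min\{1,|B_\lambda|\}$. Let $\theta$ be the threshold defining $C_{\rm u}(1)$. By (3) and Lemma 1(a),
$$C^*(\mathbf f)\ge\int_\theta^\infty\rho_{\mathbf f}(B_\lambda)\,\frac{d\lambda}{\lambda}.$$
Taking expectations proves the lemma. ∎

### B. One Random Branch

Let $0<|A|=b<\infty$, and define
$$
\widehat{\mathbf 1}_A(x)=\int_Ae^{-j2\pi x\xi}d\xi,\qquad V_A(f)=\sum_{n\ne0}|\widehat{\mathbf 1}_A(n/f)|^2 .
$$
The periodic function $N=N_{A,f}$ has Fourier coefficients $\widehat{\mathbf 1}_A(n/f)/f$. Hence
$$
\int_0^fN=b,\qquad\int_0^f(N-b/f)^2=V_A(f)/f.\tag{14}
$$
For $z\in[0,1]$, integrate the inequality $\mathbf 1_{\{N\ge1\}}\ge2sN-s^2N^2$ over $[0,f)$ with $s=zf/b$. Writing $\pi$ for reduction modulo $f$, we obtain
$$
|\pi(A)|\ge(2z-z^2)f-\frac{z^2fV_A(f)}{b^2}\ge zf-\frac{z^2fV_A(f)}{b^2}.\tag{15}
$$

Now let $f$ be uniform on $(0,a)$. The substitution $x=n/f$, the bound $\sum_{1\le n\le y}n^2\le y^3$ and Plancherel's theorem give
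$$
\mathbb E[fV_A(f)]=\frac1a\int_{\mathbb R}\frac{|\widehat{\mathbf 1}_A(x)|^2}{|x|^3}\sum_{1\le n\le a|x|}n^2\,dx\le a^2b.\tag{16}
$$
This bound depends on $A$ only through its measure.

### C. Successive Selection

Let $|A|=\beta\in(0,1]$ and put $Z_0=A$. At step $i$, let $A_i$ consist of the smallest point of $Z_{i-1}$ in each aliased set of branch $i$ that has one, and put $Z_i=Z_{i-1}\setminus A_i$. Almost every aliased set meets $A$ in finitely many points, so $|A_i|=|\pi_i(Z_{i-1})|$. By (4),
$$\rho(A)\ge\beta-|Z_M|.$$

Write $\alpha_i=4/(M-i+16)$ and $e_i=(|Z_i|-\beta R_i)^+$, so that $e_0=0$. We claim that
$$
\mathbb E[e_i\mid f_1,\dots,f_{i-1}]\le e_{i-1}+\beta\alpha_i^2R_{i-1}.\tag{17}
$$
Abbreviate $b=|Z_{i-1}|$ and $R=R_{i-1}$. The case $b=0$ is trivial. Otherwise, use (15) with $z=\min\{\beta,b/R\}$ to get
$$
|Z_i|-\beta R_i\le(b-\beta R)+(\beta-z)f_i+\frac{z^2f_iV_{Z_{i-1}}(f_i)}{b^2}.
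$$
If $z=\beta$, the first two terms sum to $e_{i-1}$. If $z=b/R$, they sum to $(\beta-z)(f_i-R)\le0$. The last term is nonnegative. By (16) with $a=\alpha_iR$, its conditional mean is at most $z^2\alpha_i^2R^2/b$. Since $z^2\le\beta b/R$, this proves (17).

Summing (17) gives $\mathbb E|Z_M|\le\beta\varepsilon_M$, where
$$
\varepsilon_M=\mathbb ER_M+\sum_{i=1}^M\alpha_i^2\,\mathbb ER_{i-1}.
$$
Put $v_i=16/(M-i+16)$, so that $v_M=1$ and $\alpha_i=v_i/4$. With $k=M-i+16$,
$$
\alpha_i^2+\Big(1-\frac{\alpha_i}2\Big)v_i=\frac{16(k-1)}{k^2}<\frac{16}{k+1}=v_{i-1}.
$$
Because $\mathbb ER_i=(1-\alpha_i/2)\mathbb ER_{i-1}$, this implies
$$\alpha_i^2\,\mathbb ER_{i-1}+v_i\,\mathbb ER_i<v_{i-1}\,\mathbb ER_{i-1}.$$
Telescoping yields $\varepsilon_M<v_0=16/(M+16)$. Lemma 4 now gives the first assertion of the theorem. The second follows from Theorem 2, because the inequality is strict. ∎

## Appendix D. Proof of Theorem 4

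The upper bounds in (b) and (c) follow from Theorem 3.

For every lower bound we use a flat channel $\gamma=\mathbf 1_B$ with $1\le|B|<\infty$. Writing $\rho=\rho_{\mathbf f}(B)$, we have
$$
\ell=1-\frac{\rho\log(1+P/\rho)}{\log(1+P)}\longrightarrow1-\rho\qquad(P\to\infty).
$$
The convergence is uniform in $\rho\in[0,1]$, since the numerator lies between $\rho\log(1+P)$ and $\rho\log(1+P)+\rho\log(1/\rho)$. It therefore suffices to bound $1-\rho_{\mathbf f}(B)$ from below.

### A. Upper Bound in (a)

Let $s=\sqrt{3/(4M)}$. We may assume $s+2/M\le1$, since the bound is otherwise trivial. Draw $u$ uniformly from $[M/2,M]$, and use $m=\lfloor u\rfloor$ branches of rate $f=1/u$.

Let $0<|A|=b\le1$. Since $\sum_{y\le n\le2y}1/n\le3/2$ for all $y>0$,
$$
\mathbb EV_A(f)=\frac2M\int|\widehat{\mathbf 1}_A(x)|^2\sum_{|x|/M\le n\le2|x|/M}\frac1n\,dx\le\frac{3b}M .
$$
The inequality $x\le x^2/(4su)+su$, applied to $x=N-bu$, gives
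$$(N-m)^+\le\frac{(N-bu)^2}{4su}+\big((b+s)u-m\big)^+.$$
Integrate over $[0,f)$, and use (5), (14) and $m/u\ge1-2/M$:
$$
b-\rho(A)\le\frac{V_A(f)}{4s}+\Big(b+s+\frac2M-1\Big)^+\le\frac{V_A(f)}{4s}+b\Big(s+\frac2M\Big).
$$
The mean of the right side is at most $b(\sqrt{3/M}+2/M)$. Lemma 4 completes the proof.

### B. Lower Bound in (a)

Divide $[0,2)$ into $K>4M$ equal cells. From each cell, put either its left half or its right half into $B$, according to independent fair coins. Then $|B|=1$.

Let $Y(f,m)$ be the integral (5) for $B$, where $m\le M$ and $mf\le1$. If $f<1/(2M)$, then $Y\le1/2$. Assume from now on that $f\ge1/(2M)$.

For fixed $\xi$, the count $N=N_{B,f}(\xi)$ is binomial with success probability $\frac12$ and $n\ge\lfloor2/f\rfloor\ge1/f$ trials. Its median is $n/2$, and its fourth central moment is at most $3(n/4)^2$. Hölder's inequality therefore gives
$$\mathbb E|N-m|\ge\mathbb E|N-n/2|\ge\sqrt{n/12}.$$
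Using $2\min\{N,m\}=N+m-|N-m|$, we obtain
$$
\mathbb EY(f,m)\le1-\sqrt{f/48}\le1-\frac1{\sqrt{96M}}.
$$

Changing one coin changes $Y$ by at most $2/K$. The bounded-differences inequality [16] gives $\Pr(Y>\mathbb EY+\delta)\le e^{-\delta^2K/2}$.

Moreover, $B$ is a union of $K$ intervals, and $N_{B,f}(\xi)=\sum_{l=0}^{4M}\mathbf 1_B(\xi+lf)$ for $\xi\in[0,f)$. Hence $Y$ is Lipschitz in $f$ with constant $O_M(K)$. A grid of $O_{M,\delta}(K)$ pairs $(f,m)$ thus controls all admissible pairs to within $\delta$.

For large $K$, a union bound gives one set $B$ with $Y(f,m)\le1-1/\sqrt{96M}+2\delta$ for all admissible pairs. Since $\sqrt{96}<10$, a small enough $\delta$ proves the bound.

### C. Lower Bound in (b)

Let $\{x\}$ denote the fractional part of $x$. For $\kappa>0$, the comb
$$B^\kappa=\{\xi\in[0,2):\{\kappa\xi\}<1/2\}$$
has measure at least $1$.

Suppose that $\kappa f_i$ is within $f_i/16$ of an integer, and let $\xi\in[0,f_i)$ satisfy $\{\kappa\xi\}\in(5/8,7/8)$. For $0\le l<2/f_i$, the phase $\kappa(\xi+lf_i)$ is within $1/8$ of $\kappa\xi$ modulo $1$. The aliased set of $\xi$ therefore misses $B^\kappa$. Such points $\xi$ have total measure at least $f_i/4-1/\kappa$.

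Draw $\kappa$ uniformly from $[K,2K]$. As $K\to\infty$, the condition on $\kappa f_i$ holds with probability tending to $f_i/8$. Put $\sigma=\sum_if_i\le1$. By (3), every $\mathbf f\in\mathcal R_M$ satisfies
$$
\liminf_{K\to\infty}\mathbb E_\kappa\big[1-\rho_{\mathbf f}(B^\kappa)\big]\ge1-\sigma+\sum_i\frac{f_i^2}{32}\ge1-\sigma+\frac{\sigma^2}{32M}\ge\frac1{32M}.
$$
For any law $\mu$, Fatou's lemma and Fubini's theorem now give $\sup_\kappa\mathbb E_\mu[1-\rho_{\mathbf f}(B^\kappa)]\ge1/(32M)$.

### D. Lower Bound in (c)

**Lemma 5.** *Let $k=4M$. Suppose that $\mathcal K\subset\mathbb Z/q\mathbb Z$ contains a progression $x_d+ld$, $0\le l<k$, for every difference $d$, and that $\#\mathcal K\le q/(2k)$. Then $L_M^{\rm opt}\ge1/(2Mq)$.*

*Proof.* The set $\mathcal K+[0,k)$ occupies at most half of $\mathbb R/q\mathbb Z$. Hence
$$
B=\{\xi\in[0,2):\ 2Mq\xi\bmod q\notin\mathcal K+[0,k)\}
$$
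has measure at least $1$.

If all rates are below $1/(2M)$, then $\rho(B)\le1/2$. Otherwise, choose a rate $f_i\ge1/(2M)$ and put $d=\lfloor2Mqf_i\rfloor$. Represent $x_d$ in $\{0,\dots,q-1\}$. The points $\xi$ with $2Mq\xi\in[x_d,x_d+1)$ form an interval of length $1/(2Mq)$ inside $[0,f_i)$.

If such a point has an alias $\xi+lf_i$ in $[0,2)$, then $0\le l<k$ and
$$2Mq(\xi+lf_i)\in x_d+ld+[0,l+1).$$
That alias therefore lies outside $B$. Thus $|\pi_i(B)|\le f_i-1/(2Mq)$, and (3) gives $\rho(B)\le1-1/(2Mq)$. ∎

We apply the lemma to the construction of [12, Section 5]. Let $q$ be the product of the first $m$ odd primes, and let
$$\mathcal K=\{d^2+ld:\ d\in\mathbb Z/q\mathbb Z,\ 0\le l<k\}.$$
For fixed $l$, completing the square shows that $d^2+ld$ takes $(p+1)/2\le2p/3$ values modulo each prime $p$ dividing $q$. So $\#\mathcal K\le kq(2/3)^m$, which is at most $q/(2k)$ for some $m=O(\log M)$. Then $\log q=O(m\log m)=O(\log M\log\log M)$, and (c) follows. ∎

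**Remark 1.** Suppose that $L_M^{\rm opt}$ decays faster than every power of $M$. Fix $\delta\in(0,1)$, and apply Lemma 5 with $M=\lfloor q^\delta/4\rfloor$. For large $q$, any set of integers containing a $\lceil q^\delta\rceil$-term progression of each difference $1,\dots,q$ must then have at least $q^{1-\delta}/2$ elements. Since $\delta$ can be decreased, it has at least $q^{1-o(1)}$ elements. By an observation of Bourgain [12, (1.1)], this implies that every Besicovitch set in $\mathbb R^n$ has upper Minkowski dimension $n$. A similar obstruction for linear hashing is noted in [13].

## Appendix E. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1

The function
$$
s\longmapsto sP+\int_s^\infty n(\lambda)\,\frac{\lambda-s}{\lambda^2}\,d\lambda\qquad(s>0)\tag{18}
$$
is convex, with derivative $P-\int_s^\infty n(\lambda)\lambda^{-2}d\lambda$. Its infimum is therefore $W[n]$, which shows that $W$ is monotone. If $0\not\equiv n\le n'$, the threshold of $n$ is at most that of $n'$. This proves (a).

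For the first assertion of (b), apply the reverse Fatou lemma to (18) for fixed $s$, and then minimize over $s$. For the second, we may assume $n\not\equiv0$. Let $\theta$ be its threshold. By (a),
$$W[n_k]\ge\int_\theta^\infty\min\{n_k,n\}\,\frac{d\lambda}{\lambda},$$
and the right side tends to $W[n]$. ∎

### B. Proof of Lemma 2

In the time domain, $K\in\mathcal A$ has kernel $\sum_d\check k_d(t-s)e^{-j2\pi ds}$, where $\check k_d\in L^2$ is the inverse Fourier transform of $k_d$. Thus $\|K\chi\|_2=O(\sqrt T)$, and
$$
\|(I-\chi)K\chi\|_2\le\sum_d\Big(\int|\check k_d(u)|^2\min\{|u|,T\}\,du\Big)^{1/2}=o(\sqrt T).
$$
The same bounds hold for $K^*$.

Remove the inner factors $\chi$ from left to right. Each removal changes the trace by at most a constant times
$$\|\chi K_1\cdots K_l\|_2\,\|(I-\chi)K_{l+1}\cdots K_{l'}\chi\|_2=o(T),$$
where $l'$ marks the next remaining factor $\chi$.

It remains to evaluate $\operatorname{tr}(\chi K'^*K\chi)$ with $K'=K_1^*$ and $K=K_2\cdots K_p$. By Plancherel's theorem, this Hilbert–Schmidt inner product equals
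$$
\sum_{d,d'}\Big(\int_0^Te^{-j2\pi(d-d')s}ds\Big)\int k_d\,\overline{k'_{d'}}=T\sum_d\int k_d\,\overline{k'_d}+O(1)=T\,\tau(K'^*K)+O(1).\qquad∎
$$

### C. Proof of Lemma 3

Every nonsingular action of a countable abelian group on a Lebesgue space is hyperfinite [17, Theorem 2]. That is, outside an invariant null set, its orbit relation is an increasing union of Borel equivalence relations $\sim_m$ with finite classes. Apply this to the action of $\Gamma$ on $\mathbb R$ by translation.

Since $|A|<\infty$, the set $A\cap\bigcup_i(\xi+f_i\mathbb Z)$ is finite for almost every $\xi\in A$. It therefore lies in the $\sim_m$-class of $\xi$ for all large $m$. Choose one $m$ for which this holds throughout a bounded Borel set $A''\subset A$ with $|A\setminus A''|<\epsilon/2$.

Take as clusters the nonempty intersections of the $\sim_m$-classes with $A''$. Two points of $A''$ in the same aliased set then belong to the same cluster. Each cluster is its least element plus a finite subset of $\Gamma$, and there are only countably many such subsets. Keeping finitely many of them, we can arrange to discard less than $\epsilon/2$ of additional measure. ∎

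## References

[1] Y. Chen, Y. C. Eldar, and A. J. Goldsmith, "Shannon meets Nyquist: Capacity of sampled Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1109.5415.

[2] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "Channel capacity under sub-Nyquist nonuniform sampling," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1204.6049.

[3] A. Kipnis, A. J. Goldsmith, Y. C. Eldar, and T. Weissman, "Distortion rate function of sub-Nyquist sampled Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1405.5329.

[4] A. Rosenthal, A. Linden, and M. Horowitz, "Multirate asynchronous sampling of sparse multiband signals," *J. Opt. Soc. Am. A*, vol. 25, 2008.

[5] N. Shlezinger, E. Abakasanga, R. Dabora, and Y. C. Eldar, "The capacity of memoryless channels with sampled cyclostationary Gaussian noise," arXiv:1902.09005.

[6] M. A. Shubin, "The spectral theory and the index of elliptic operators with almost periodic coefficients," *Russian Math. Surveys*, vol. 34, 1979.

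[7] E. Bédos, "On Følner nets, Szegő's theorem and other eigenvalue distribution theorems," *Expo. Math.*, vol. 15, 1997.

[8] G. Elek, "On the analytic zero divisor conjecture of Linnell," *Bull. London Math. Soc.*, vol. 35, 2003.

[9] N. Alon and Y. Peres, "Uniform dilations," *Geom. Funct. Anal.*, vol. 2, 1992.

[10] D. Fotakis, R. Pagh, P. Sanders, and P. Spirakis, "Space efficient hash tables with worst case constant access time," *Theory Comput. Syst.*, vol. 38, 2005.

[11] M. Pătraşcu and M. Thorup, "On the $k$-independence required by linear probing and minwise independence," *Proc. ICALP*, 2010.

[12] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Period. Math. Hungar.*, vol. 78, 2019; arXiv:1712.02108.

[13] A. Bakshi, A. Conway, H. Komlós, W. Kuszmaul, and A. Westover, "Lower bounds for linear hashing via arithmetic Kakeya," arXiv:2608.24866.

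[14] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.

[17] J. Feldman and D. A. Lind, "Hyperfiniteness and the Halmos–Rohlin theorem for nonsingular Abelian actions," *Proc. Amer. Math. Soc.*, vol. 55, pp. 339–344, 1976.
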